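\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{de}{Definition}
\newtheorem{exa}{Example}
\newtheorem{rmk}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sH}{\mathscr{H}}

\title{Short Proofs of a Corrected Coordination Theorem\\
for Time-Varying Antagonistic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of W.~Zhang (arXiv:2108.03854) on
coordination of antagonistic networks under topology-dependent average dwell
time. The original proof uses two premises that the statement omits: two
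invariant subspaces span the error space, and the constants of the theorem bound
the powers of each mode on suitable subspaces. Under these premises we derive the
theorem from one factorization and one inequality, for arbitrary gains and step
size. Two examples show that the theorem is false if either premise is deleted.
When the gains have the signs of the scaling parameters and the step is small
enough for every update to be an average, we prove the theorem as printed,
without the premises. That proof counts the agents holding an extreme value, and
needs neither dwell time nor invariance.
\end{abstract}

\noindent\textbf{Key words.} Coordination, antagonistic information, switching
topology, average dwell time, invariant subspace.

\section{Introduction}\label{sec1}

A basic question about a multi-agent system is whether local interaction leads
to agreement when the communication graph keeps changing. For cooperative agents
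the question is usually treated through products of stochastic matrices
\cite{hajnal,jlm}. Uniform joint connectivity is sufficient
\cite{jlm,moreau,renbeard}, and the intervals over which connectivity is reached
may even grow slowly \cite{lorenz}. Another approach regards the disagreement as
a switched system and limits how often it switches. This leads to average dwell
time \cite{hm,zhai}, its mode-dependent form \cite{zhao12}, and its
topology-dependent form for consensus \cite{zheng}. Invariant subspaces were
combined with mode-dependent dwell time in \cite{zhao15} to handle modes that are
not stable.

Agents may also be hostile to one another. Signed edges give bipartite consensus
\cite{altafini}, studied under switching in \cite{meng}, and multipliers attached
to nodes give scaled consensus \cite{roy}. Zhang \cite{zhang} gives each rooted
agent a scaling parameter and a weighted gain, whose signs may differ, so that
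the update matrices need not be stochastic. The main result there,
\cite[Theorem~3]{zhang}, asserts coordination under an invariant subspace
condition and a dwell time condition.

The only proof of that result known to us is the original one. It builds the
error matrices entry by entry, locates their eigenvalues by a determinant
computation, and then treats three cases of the initial error. It also relies on
two premises, called (A1) and (A2) below, which do not follow from the printed
hypotheses. A simpler proof therefore has to begin with an accurate statement.

The contributions of this paper are the following.
\begin{enumerate}
\item[1)] Under (A1) and (A2), we prove the theorem in a few lines, with no
eigenvalue computation and no restriction on the gains or the step size
(Theorem~\ref{th1}). We also obtain the limits of the states, where the original
argument estimates only their differences.
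\item[2)] For matching signs and a small step, we prove the theorem exactly as
printed, by a different argument that dispenses with most of its hypotheses
(Theorem~\ref{th2}).
\item[3)] We show that, for the step sizes admitted in \cite{zhang}, neither (A1)
nor (A2) can be deleted (Examples~\ref{ex1} and~\ref{ex2}). The printed statement
is thus false in general, and Theorem~\ref{th1} is the statement that its proof
supports.
\end{enumerate}

Section~\ref{sec2} fixes the notation and the model. Section~\ref{sec3} derives
the error system and introduces its subspaces. Section~\ref{sec4} contains the
two theorems and the examples, and Section~\ref{sec5} concludes. The appendices
hold two verifications on which neither theorem depends. No lemma of \cite{zhang}
is used.

\section{Preliminary Notation and Problem Description}\label{sec2}

\subsection{Basic Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|A\|_{\sH}$ for the norm of the
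restriction of $A$ to a subspace $\sH$, and $\one$ for the vector of ones. Agents
are indexed by $p,q\in\{1,\dots,N\}$ with $N\ge2$, and topologies by $i,j$ in a
finite set $\sD$.

\subsection{Graph Theory}
Topology $\cG_i$ is given by weights $a^i_{pq}\ge0$ with $a^i_{pp}=0$. Agent $q$
is a neighbor of $p$ if $a^i_{pq}>0$. The Laplacian $L_i$ has off-diagonal
entries $-a^i_{pq}$ and satisfies $L_i\one=0$. Agents $1,\dots,M$, where
$1\le M\le N$, are called rooted, and $a^i_{pq}=0$ whenever $p\le M<q$. The
topology active at time $k=0,1,\dots$ is $\sigma(k)\in\sD$.

\subsection{Problem Formulation}
A rooted agent $p$ has a scaling parameter $\delta_p\ne0$ and a weighted gain
$\varrho_p\in\R$. Put $\delta_p=\varrho_p=1$ for $p>M$. With step size
$\epsilon>0$, the algorithm of \cite{zhang} reads
\begin{equation}\label{model}
\xi_p(k+1)=\xi_p(k)+\epsilon\varrho_p\sum_{q}a^{\sigma(k)}_{pq}
\bigl(\delta_q\xi_q(k)-\delta_p\xi_p(k)\bigr).
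\end{equation}

\begin{de}
System \eqref{model} achieves \emph{coordination} if, for every initial state,
the $N$ sequences $\delta_p\xi_p(k)$ converge to a common limit.
\end{de}

This combines the three items of \cite[Definition~1]{zhang}.

\begin{de}
For an interval $J$ of instants, let $T_i(J)$ be the number of $k\in J$ with
$\sigma(k)=i$, and let $n_i(J)$ be the number of maximal runs that they form. The
signal $\sigma$ has \emph{topology-dependent average dwell times} $\tau_i>0$ if
there are constants $\nu_i\ge0$ such that, for all $i$ and $J$,
\begin{equation}\label{adt}
n_i(J)\le\nu_i+T_i(J)/\tau_i .
\end{equation}
For $J=\{0,\dots,K-1\}$ we write $T_i(K)$ and $n_i(K)$.
\end{de}

Counting switches instead of runs only changes $\nu_i$.

\section{Basic Properties of the Coordination Error}\label{sec3}

\subsection{Factorization Through the Error}
Let $z_p=\delta_p\xi_p$ and $\Lambda=\operatorname{diag}(\varrho_p\delta_p)$.
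Then \eqref{model} becomes
\[
z(k+1)=W_{\sigma(k)}z(k),\qquad W_i=I-\epsilon\Lambda L_i .
\]
The coordination error is $\zeta=Bz\in\R^{N-1}$, where $(Bz)_p=z_p-z_{p+1}$. The
map $B$ is onto and its kernel is $\R\one$.

\begin{lem}\label{le1}
There is a unique matrix $A_i$ with $A_iB=BW_i$, so that
$\zeta(k+1)=A_{\sigma(k)}\zeta(k)$. If $\zeta(k)=O(\theta^k)$ with $0<\theta<1$,
then $z(k)=c\one+O(\theta^k)$ for some $c\in\R$.
\end{lem}

\begin{proof}
The matrix $W_i-I$ vanishes on $\ker B$, so $W_i-I=R_iB$ for some $R_i$. Take
$A_i=I+BR_i$, which is unique because $B$ is onto. The increments
$z(k+1)-z(k)=R_{\sigma(k)}\zeta(k)$ are $O(\theta^k)$. Hence $z(k)$ converges at
that rate, and its limit lies in $\ker B$.
\end{proof}

By uniqueness, the $A_i$ are the error matrices of \cite{zhang}.

\subsection{Subspaces and Constants}
The fixed and the stable subspace of $A_i$ are
\[
\sH_i^\dag=\{x:A_ix=x\},\qquad
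\sH_i^\ddag=\{x:A_i^tx\to0\text{ as }t\to\infty\}.
\]
(The latter is described in \cite{zhang} through eigenvectors. Our two theorems
and their proofs are unchanged if it is read as the span of the stable
eigenvectors.) For sets $\cS_1,\cS_2$ with $\cS_1\cup\cS_2=\sD$, define
\[
\sC_1=\sum_{i\in\cS_1}\sH_i^\dag,\qquad \sC_2=\bigcap_{i\in\cS_1}\sH_i^\ddag .
\]
Each topology carries constants $\rho_i\ge1$ and $\lambda_i\in[0,1)$. In
\cite{zhang}, $\lambda_i$ is the largest modulus of a stable eigenvalue of $A_i$,
and $\rho_i$ is introduced through $\|A_i\|_{\sH_i^\dag}\le\rho_i$ and
$\|A_i\|_{\sH_i^\ddag}\le\rho_i\lambda_i$. The proof given there uses the
following two premises.
\begin{itemize}
\item[(A1)] $\sC_1+\sC_2=\R^{N-1}$.
\item[(A2)] For all $t\ge1$, we have
$\|A_i^t\|_{\sH_i^\ddag}\le\rho_i\lambda_i^t$ for $i\in\sD$, and
$\|A_i^t\|_{\sC_\alpha}\le\rho_i$ for $i\in\cS_\alpha$, $\alpha=1,2$.
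\end{itemize}
Premise (A1) is asserted in the first paragraph of the proof of
\cite[Theorem~3]{zhang}. The bounds (A2) are the ones inserted into its two
estimates of $\|\zeta(K+1)\|$.

For the gains and step sizes designed in \cite{zhang}, premise (A2) only
specifies how the constants must be chosen, as the next lemma shows.

\begin{lem}\label{le2}
Fix $i$. Suppose that either {\rm(i)} $\varrho_p\delta_p>0$ for all $p$, or
{\rm(ii)} the leading $M\times M$ block of $\Lambda L_i$ has a simple zero
eigenvalue and its other eigenvalues have positive real parts. Then every nonzero
eigenvalue $\mu$ of $\Lambda L_i$ has $\operatorname{Re}\mu>0$. If
$\epsilon<2\operatorname{Re}\mu/|\mu|^2$ for all these $\mu$, then $A_i^t$
converges, and the bounds {\rm(A2)} for this $i$ hold once $\rho_i$ is large
enough. Here $\lambda_i$ may be any number in $(0,1)$ above the largest modulus
of a stable eigenvalue. It may equal that modulus if the stable eigenvalues are
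semisimple.
\end{lem}

The proof is given in Appendix~\ref{app1}.

\begin{rmk}
Suppose that each $A_i^t$ converges, so that
$\sH_i^\dag\oplus\sH_i^\ddag=\R^{N-1}$. Then (A1) holds if $\cS_1$ has one
element. It also holds if $\sH_i^\dag\perp\sH_i^\ddag$ for all $i\in\cS_1$, since
then $\sC_2=\sC_1^\perp$. This orthogonality is taken for granted in the proof of
\cite[Lemma~8]{zhang}, but it fails in general.
\end{rmk}

\section{Coordination Under Switching Topologies}\label{sec4}

\subsection{Arbitrary Gains and Step Size}
The printed hypotheses of \cite[Theorem~3]{zhang} are as follows. Our $\tau_i$
and $\theta_i$ are written $\mathbb N_i$ and $\delta^i$ there.
\begin{itemize}
\item[(H1)] $\sC_1$ and $\sC_2$ are invariant under every $A_i$, and
$\sC_1\subseteq\sH_i^\ddag$ for all $i\in\cS_2$.
\item[(H2)] The signal satisfies \eqref{adt}, and there are $\omega_i>0$,
$\gamma_i>1$ and $\theta_i\in(0,1)$ such that
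\begin{gather}
\omega_i\ge\rho_i^{1/\tau_i},\qquad
\lambda_i\gamma_i\le\rho_i^{-1/\tau_i}\qquad(i\in\sD),\label{rates}\\
\prod_{i\in\cS_\alpha}\omega_i^{T_i(K)}
\prod_{i\in\cS_{3-\alpha}}\gamma_i^{-T_i(K)}
\le\prod_{i\in\sD}\theta_i^{T_i(K)}\qquad(\alpha=1,2).\label{balance}
\end{gather}
\end{itemize}
As in the original proof, \eqref{balance} is required for all sufficiently large
$K$. Put $\theta=\max_i\theta_i$. The right side of \eqref{balance} is at most
$\theta^K$, and \eqref{rates} gives $\omega_i\ge1$.

\begin{thm}\label{th1}
Assume {\rm(H1)}, {\rm(H2)} and the premises {\rm(A1)}, {\rm(A2)}. Then system
\eqref{model} achieves coordination, and the states converge at rate
$O(\theta^k)$.
\end{thm}

\begin{proof}
Fix $\alpha\in\{1,2\}$. Put $c_i=1/\gamma_i$ for $i\in\cS_{3-\alpha}$, and
$c_i=\omega_i$ otherwise. For every $i\in\sD$ and $t\ge1$,
\begin{equation}\label{key}
\|A_i^t\|_{\sC_\alpha}\le\rho_i^{\,1-t/\tau_i}\,c_i^{\,t}.
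\end{equation}
Indeed, if $i\in\cS_{3-\alpha}$ then $\sC_\alpha\subseteq\sH_i^\ddag$, and the
left side is at most $\rho_i\lambda_i^t$. Otherwise it is at most $\rho_i$. In
both cases \eqref{rates} gives \eqref{key}.

As $\sC_\alpha$ is invariant, we may multiply \eqref{key} over the runs of
$\sigma$. By \eqref{adt} and \eqref{balance}, for large $K$,
\[
\|A_{\sigma(K-1)}\cdots A_{\sigma(0)}\|_{\sC_\alpha}
\le\prod_{i}\rho_i^{\,n_i(K)-T_i(K)/\tau_i}\,c_i^{\,T_i(K)}
\le\theta^K\prod_i\rho_i^{\,\nu_i}.
\]
By (A1), $\zeta(K)=O(\theta^K)$ for every $\zeta(0)$. Now apply Lemma~\ref{le1}.
\end{proof}

\begin{rmk}
Multiplying bounds over runs is the classical dwell time argument
\cite{hm,zhai,zhao12}. It is applied on invariant subspaces in \cite{zhao15} and
\cite{zhang}. The saving here has two sources. Lemma~\ref{le1} makes the
entrywise and spectral analysis of \cite[Lemmas~4--6]{zhang} unnecessary.
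Inequality \eqref{key} covers both subspaces and both kinds of mode, so a single
product suffices. The sets $\cS_1$ and $\cS_2$ are allowed to overlap.
\end{rmk}

\subsection{Matching Signs and Small Step Size}
Suppose now that
\begin{equation}\label{avg}
\varrho_p\delta_p>0\quad\text{and}\quad
\epsilon\varrho_p\delta_p\sum_q a^i_{pq}<1\qquad\text{for all }p\text{ and }i .
\end{equation}
The $\delta_p$ may still have either sign. Condition \eqref{avg} holds, for
instance, in \cite[Examples~4 and~5]{zhang}, which illustrate the original
theorem. Under it, no norm estimate is needed.

\begin{thm}\label{th2}
Assume \eqref{avg}. Suppose that $\sH_i^\dag\subseteq\sH_j^\ddag$ for all
$i\in\cS_1$ and $j\in\cS_2$, and that
\begin{equation}\label{dens}
\limsup_{K\to\infty}\frac1K\sum_{i\in\cS_\alpha}T_i(K)>0\qquad(\alpha=1,2).
\end{equation}
Then system \eqref{model} achieves coordination. In particular, under
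\eqref{avg}, hypotheses {\rm(H1)} and {\rm(H2)} alone imply coordination.
\end{thm}

\begin{proof}
By \eqref{avg}, $z_p(k+1)$ is a mean, with positive weights, of $z_p(k)$ and the
values of the neighbors of $p$. The intervals $[\min_p z_p(k),\max_p z_p(k)]$ are
therefore nested, and it suffices to show that their lengths tend to zero.

Cut time into blocks of length $m\ge2N$, where $N/m$ is smaller than both upper
limits in \eqref{dens}. Call a block \emph{$\alpha$-rich} if
$\sigma(k)\in\cS_\alpha$ at $N-1$ or more of its instants. Every block is
$1$-rich or $2$-rich, and both kinds occur infinitely often. So infinitely often
a $1$-rich block is followed immediately by a $2$-rich one.

We claim that such a pair of blocks strictly shortens the interval, from any
nonconstant starting vector. Suppose not, and let $E(k)$ be the set of agents
sitting at either endpoint. An agent lies in $E(k+1)$ only if it and all its
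neighbors sit at that same endpoint at time $k$. Thus $E(k+1)\subseteq E(k)$.
Since $|E(k)|\ge2$, the set changes at most $N-2$ times. Hence there are $k$ in
the first block and $l$ in the second with
\[
i=\sigma(k)\in\cS_1,\quad E(k+1)=E(k),\qquad
j=\sigma(l)\in\cS_2,\quad E(l+1)=E(l).
\]
In $\cG_i$, then, the neighbors of each agent of $E(k)$ lie in $E(k)$ and share
its value. The same holds for $\cG_j$ and $E(l)$.

Let $y$ be a limit point of the averages $\frac1n\sum_{t<n}W_i^tz(k)$. Then
$W_iy=y$, so $By\in\sH_i^\dag$. Also $y$ agrees with $z(k)$ on $E(k)$, and hence
with $z(l)$ on $E(l)$. Consequently every $W_j^ty$ takes both endpoint values on
$E(l)$. So $By\notin\sH_j^\ddag$, a contradiction, and the claim follows.

There are finitely many sequences of $2m$ topologies, and the starting vector can
be normalized to the compact set $\{\min_p z_p=0,\ \max_p z_p=1\}$. All these
pairs of blocks therefore shorten the interval by a common factor less than one,
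and the lengths tend to zero.

Finally, (H1) gives the required inclusions. Since $\omega_i\ge1$,
condition \eqref{balance} gives
$\sum_{i\in\cS_\alpha}T_i(K)\ge K\log(1/\theta)/\log\max_i\gamma_i$ for both
$\alpha$ and all large $K$, which implies \eqref{dens}.
\end{proof}

\begin{rmk}
Following the extreme agents and collecting infinitely many contracting products
are familiar devices in consensus theory; see \cite{hajnal,jlm,moreau,chj}. What
is specific here is the vector $y$, which turns the subspace inclusion into a
contraction. The graphs may remain disconnected over arbitrarily long intervals
under \eqref{dens}, so uniform joint connectivity is not assumed.
\end{rmk}

\subsection{Further Discussion}
It remains to explain why Theorem~\ref{th1} carries its two premises. In both
examples $M=N$ and $\delta_p=\varrho_p=\epsilon=1$, and $p\leftarrow q$ means
$a_{pq}=7/4$. Weights not listed are zero. In every topology used, an agent has
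at most one neighbor, and an agent that has a neighbor is not the neighbor of
anyone.

It follows that $L_i^2=\frac74L_i$. The signs match and
$\epsilon<2/(7/4)$, so the gains and the step size are admitted by
\cite[Theorem~2 and the proof of Lemma~6]{zhang}. Each $A_i$ is diagonalizable
with eigenvalues in $\{1,-3/4\}$, and $\lambda_i=3/4$. We identify $\zeta$ with
$z$ modulo $\one$. Then $\sH_i^\dag$ consists of the vectors that agree along
every edge, and $\sH_i^\ddag$ of those that are constant on the agents without a
neighbor. We take $\cS_1=\{1,2,3\}$ and $\cS_2=\{4\}$.

\begin{exa}[(A2) cannot be deleted]\label{ex1}
Let $N=3$ and
\[
\cG_1:1\leftarrow2,\qquad\cG_2:2\leftarrow3,\qquad\cG_3:3\leftarrow1,\qquad
\cG_4:1\leftarrow3,\ 2\leftarrow3 .
\]
Here $\sC_1=\R^2$, $\sC_2=\{0\}$ and $A_4=-\frac34I$, so (H1) and (A1) hold. The
choice $\rho_i=1$ satisfies $\|A_i^t\|_{\sH_i^\dag}\le\rho_i$ and
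$\|A_i^t\|_{\sH_i^\ddag}\le\rho_i\lambda_i^t$ for all $t$. The periodic signal
$1,2,3,4,1,\dots$ satisfies (H2) with $\tau_i=\omega_i=1$, $\gamma_i=4/3$ and
$\theta_i=(3/4)^{1/5}$. However,
\[
W_3W_2W_1(4,-6,9)^{\top}=-\tfrac{27}{8}\,(4,-6,9)^{\top}.
\]
From this initial state, each period multiplies the error by $81/32$.
\end{exa}

One might hope to rescue the printed statement by enlarging the $\rho_i$. The
second example rules this out.

\begin{exa}[(A1) cannot be deleted]\label{ex2}
Let $N=4$ and
\[
\begin{aligned}
\cG_1&:1\leftarrow2,\ 3\leftarrow4, &\qquad\cG_2&:2\leftarrow3,\ 4\leftarrow3,\\
\cG_3&:3\leftarrow1,\ 4\leftarrow1, &\qquad\cG_4&:1\leftarrow3,\ 2\leftarrow3 .
\end{aligned}
\]
The first three stable subspaces are $\{z_2=z_4\}$, $\{z_1=z_3\}$ and
$\{z_1=z_2\}$, so $\sC_2=\{0\}$. The first three fixed subspaces sum to
$\sC_1=\{z_3=z_4\}=\sH_4^\ddag$. The gap $z_4-z_3$ is multiplied by $-3/4$ in
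$\cG_1,\cG_2,\cG_3$ and is unchanged in $\cG_4$. Thus (H1) holds and (A1) fails,
while (A2) holds for large $\rho_i$. For \emph{every} choice of $\rho_i\ge1$
there is a signal satisfying (H2) under which the error is unbounded. It is
constructed in Appendix~\ref{app2}.
\end{exa}

Both examples use a step that violates \eqref{avg}. We do not decide whether (A1)
can be dropped when the step is small and some $\varrho_p\delta_p$ is negative.

\section{Conclusion}\label{sec5}
With the two premises of its original proof made explicit, the coordination
theorem of \cite{zhang} follows from the factorization $W_i-I=R_iB$ and
inequality \eqref{key}. Neither premise can be removed in general. For matching
signs and a step satisfying \eqref{avg}, both can be removed, together with the
invariance and dwell time requirements. A subspace inclusion and positive upper
density of the two classes of topologies are then enough.

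\section{Appendices}

\subsection{Proof of Lemma~\ref{le2}}\label{app1}
If $L$ is a Laplacian and $\eta>0$ is small, then $I-\eta L$ is stochastic and
has bounded powers. Hence the nonzero eigenvalues of $L$ have positive real
parts, and $\ker L^2=\ker L$. In case (i) this applies to $L=\Lambda L_i$.

In case (ii), $\Lambda L_i$ and $L_i$ are block lower triangular with the same
last $N-M$ rows, which gives the assertion about eigenvalues. Let
$(\Lambda L_i)^2z=0$. Since zero is a simple eigenvalue of the leading block, the
first $M$ entries of $z$ are equal. Then $v=\Lambda L_iz=L_iz$ vanishes in its
first $M$ entries, so $L_i^2z=L_iv=\Lambda L_iv=0$. Therefore $v=0$.

In both cases the eigenvalue $1$ of $W_i$ is semisimple, and the other
eigenvalues satisfy $|1-\epsilon\mu|<1$. So $W_i^t$ converges, and so does
$A_i^t$, because $A_i^tB=BW_i^t$. Boundedness of the powers gives the second
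bound in (A2). The Jordan form of $A_i$ on $\sH_i^\ddag$ gives the first.\qed

\subsection{Switching Signal for Example~\ref{ex2}}\label{app2}
The mechanism is akin to Perron's instability of triangular systems
\cite{perron}. A slowly decaying coordinate feeds a subspace that contracts over
$[0,K)$ but expands over long subintervals.

\emph{Parameters.} Let $\rho=\max_i\rho_i$ and $\gamma_i=\gamma=6/5$. Choose an
odd $t$ with $\omega:=\rho^{1/t}\le10/9$, and set $\tau_i=t$, $\omega_i=\omega$
for $i\le3$. Put $s=(3/4)^t$, and let $r<-1$ and $r'>0$ be the roots of
$x^2+x=s$. Choose an integer $b\ge3$ with $|r|^{b-1}s>1$. Then choose
$\tau_4\ge t$ so large that $\omega_4:=\rho^{1/\tau_4}$ satisfies
$\omega_4^{b+2}<\gamma$. As $\lambda_i\gamma=9/10$, condition \eqref{rates}
holds.

\emph{The signal.} A \emph{round} applies $\cG_1,\cG_2,\cG_3$ in this order, for
$t$ steps each. Stage $n=0,1,\dots$ applies $\cG_4$ for $3tb^n$ steps and then
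performs $b^n$ rounds. Only finitely many runs of any topology $i$ are shorter
than $\tau_i$, so \eqref{adt} holds. After stage $0$,
\[
T_4(K)\ge K/2,\qquad K-T_4(K)\ge K/(b+2).
\]
The two left sides of \eqref{balance} are therefore at most
$(\omega/\gamma)^{K/2}$ and $(\omega_4\gamma^{-1/(b+2)})^K$. Both bases are less
than one, so (H2) holds.

\emph{An expanding functional.} Holding an edge $p\leftarrow q$ for $t$ steps
replaces $z_p$ by $(1+s)z_q-sz_p$. Let $F$ be the matrix of a round. On
$V=\{z\in\R^4:z_3=z_4\}$, it advances $(z_1,z_2,z_3)$ by three steps of the
recurrence $x_{h+3}=(1+s)x_{h+1}-sx_h$, whose characteristic roots are $1,r,r'$.
Hence
\[
\ell(z)=(z_3-z_2)-r'(z_2-z_1)\qquad(z\in V)
\]
satisfies $\ell(Fz)=r^3\ell(z)$ and $\ell(\one)=0$. For $e=(0,0,0,1)^\top$,
direct computation gives
\[
Fe=v-s^3e,\qquad v=(1+s)\,(0,\,1+s,\,-s,\,-s)^\top\in V,\qquad\ell(v)<0 .
\]
Extend $\ell$ linearly to $\R^4$ by $\ell(e)=\ell(v)/(r^3+s^3)\ne0$. Then
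$\ell(Fz)=r^3\ell(z)$ for all $z$.

\emph{Divergence.} Start from $z(0)=e$, and suppose that the error stays bounded.
At the beginning of stage $n$ write $z=ge+w$ with $w\in V$. Then $w$ is bounded
modulo $\one$, and the gap $g=z_4-z_3$ satisfies
\[
|g|=s^{3(1+b+\dots+b^{n-1})}\ge s^{3b^n/(b-1)} .
\]
The run of $\cG_4$ fixes $e$ and multiplies $w$ by $\pm s^{3b^n}$ modulo $\one$.
At the end of the stage we thus have, for a constant $C$ independent of $n$,
\[
|\ell(z)|\ge|r|^{3b^n}\Bigl(|\ell(e)|\,s^{3b^n/(b-1)}-C\,s^{3b^n}\Bigr).
\]
The right side tends to infinity, because $b\ge3$ and $|r|s^{1/(b-1)}>1$. Since
$\ell(z)$ is a linear function of $\zeta$, this contradicts boundedness.\qed

\end{document}
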